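# Lower bounds for linear reductions of the maximum stable set problem with weights on vertex-subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum stable set problem with weights on vertex-subsets asks for a stable set of a graph that meets members of a given family $\mathcal S$ of largest total weight. Campêlo et al. reduce it to the weighted stable set problem by copying each vertex once for every member of $\mathcal S$ containing it. We ask whether a smaller graph suffices among *linear reductions*, in which the new graph does not depend on the weights and its vertex weights are nonnegative linear functions of them. On explicit instances whose graph is a disjoint union of cliques, every linear reduction preserving the optimal value needs $(1-o(1))\sum_{S\in\mathcal S}|S|$ vertices, so the known construction is asymptotically optimal. For every constant $\rho\ge1$, there are instances with at most $n$ vertices and $n$ subsets on which linear reductions need $\Omega(n^2/\log^2 n)$ vertices to preserve the optimal value within a factor $\rho$. In contrast, $O(n^{3/2}\log n)$ vertices suffice for all instances of this size if the optimal value may be shifted by a known amount.

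*Keywords:* Maximum stable set, Linear reductions, Lower bounds

## 1. Introduction

This work concerns the cost of rewriting a generalized stable set problem as an ordinary one. Let $G=(V,E)$ be a graph, let $\mathcal S$ be a family of nonempty subsets of $V$, called *structures*, and let $w\in\mathbb R_+^{\mathcal S}$. The *maximum stable set problem with weights on vertex-subsets* (STABws), introduced by Campêlo et al. [2], is to compute
$$\operatorname{opt}(w)=\max\Big\{\sum_{S\in\mathcal S:\,S\cap X\ne\emptyset}w_S \;:\; X\text{ is a stable set of }G\Big\}.$$

STABws is the pricing problem for the set covering formulation of vertex coloring once cuts on induced subgraphs have been added. There, $\mathcal S$ consists of all singletons together with the vertex sets of the cuts, and $w$ is the current dual solution. Hansen et al. [7] resort to an approximation of this pricing problem. An exact alternative is given in [2, Section 4]: split the vertices until the structures are disjoint, and turn each structure into a clique. As in Karp's reduction from satisfiability [9], there is one vertex per occurrence. The result is a weighted stable set instance with the same optimal value and, if the structures cover $V$, with $\sum_{S\in\mathcal S}|S|$ vertices.

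The authors of [2] observe that this graph will generally be too large to be useful, and they ask for a better understanding of the relations between STABws and the stable set polytope. One may hope that the growth is an artifact of splitting. A different reduction could use a graph unrelated to $G$, let one vertex account for many structures, or spread the weight of a structure over many vertices.

We show that these options do not help in the worst case, provided that the new graph is independent of $w$ and its weights are nonnegative linear functions of $w$. When the optimal value must be preserved, we determine the smallest size asymptotically for an explicit class of instances. For structures of growing size, it matches the construction of [2] up to a factor $1+o(1)$. When any fixed factor may be lost in the optimal value, some instances with at most $n$ vertices and $m$ structures, where $\ln^2n\le m\le n$, still need $\Omega(nm/\log^2 n)$ vertices. Splitting needs at most $nm$. Both lower bounds are unconditional. Finally, we show that allowing an additive shift of the optimal value gives a polynomial saving on dense instances.

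We know of no earlier lower bound for such reductions that is superlinear in $n+m$. Affine reductions between families of polytopes, including stable set polytopes, are studied in [12], but only up to polynomial changes in dimension. Lower bounds on extension complexity [5] count facets, and the size bound they directly give here is the logarithm of that count, which is $O(n+m)$. Kernelization lower bounds [4,8] are conditional and count bits, and a graph with $O(n+m)$ vertices already has enough bits to encode $(G,\mathcal S)$.

Section 2 defines linear reductions and collects their basic properties. Sections 3 and 4 prove the lower bounds for exact and approximate reductions, respectively. Section 5 gives the construction with a shifted optimal value, and Section 6 lists some open questions.

## 2. Linear reductions

We call $(G,\mathcal S)$ an *instance*. For a stable set $X$ of $G$, let $y^X\in\{0,1\}^{\mathcal S}$ be the characteristic vector of the structures meeting $X$. As in [2], $P(G,\mathcal S)$ is the convex hull of the binary vectors $(x,y)$ such that $x$ is the characteristic vector of a stable set $X$ and $y\le y^X$. The stable set polytope of a graph $H$ is denoted by $STAB(H)$.

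**Definition 1.** A *linear reduction* of $(G,\mathcal S)$ with *ratio* $\rho\ge1$ is a graph $H$ together with a vector $a^h\in\mathbb R_+^{\mathcal S}$ for each vertex $h$ of $H$, such that
$$\frac{\operatorname{opt}(w)}{\rho}\;\le\;\max\{w\cdot a(I): I\text{ is a stable set of }H\}\;\le\;\operatorname{opt}(w)\qquad\forall\,w\in\mathbb R_+^{\mathcal S},\tag{1}$$
where $a(I)=\sum_{h\in I}a^h$. The reduction is *exact* if $\rho=1$. We denote by $\tau_\rho(G,\mathcal S)$ the least number of vertices in a linear reduction with ratio $\rho$.

Thus $h$ receives the weight $w\cdot a^h$. We say that $h$ *carries* $S$ if $a^h_S>0$. No limit is placed on the time needed to construct $H$, and reductions that overestimate the optimum by a bounded factor are covered by scaling.

The construction of [2] is an exact linear reduction. Moreover, any linear map from $STAB(H)$ onto $P(G,\mathcal S)$ yields one, by taking $a^h$ to be the $y$-part of the image of the $h$th unit vector. Our lower bounds therefore also apply to such maps.

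**Proposition 1.** *Every instance satisfies $\tau_1(G,\mathcal S)\le |V|+\sum_{S\in\mathcal S}(|S|-1)$.*

**Proof.** We slightly modify the construction of [2]. For each $S\in\mathcal S$, choose $v_S\in S$ and add to $V$ a copy $(v,S)$ of every $v\in S\setminus\{v_S\}$. Join two vertices whenever their originals are adjacent in $G$, and make $K_S=\{v_S\}\cup\{(v,S):v\in S\setminus\{v_S\}\}$ a clique. Set $a^h_S=1$ if $h\in K_S$, and $a^h_S=0$ otherwise.

The originals of a stable set $I$ form a stable set $X$ of $G$ with $a(I)\le y^X$. Conversely, let $X$ be stable in $G$. For every $S$ with $S\cap X\neq\emptyset$ and $v_S\notin X$, add to $X$ one copy $(v,S)$ with $v\in S\cap X$. The resulting set $I$ is stable and has $a(I)=y^X$. □

**Lemma 1.** *Consider a linear reduction of $(G,\mathcal S)$ with graph $H$.*

(i) *Every stable set $I$ of $H$ satisfies $a(I)\le\mathbf 1$.*

(ii) *If the reduction is exact and $\mathcal S$ contains all singletons, then for every maximal stable set $X$ of $G$ there is a stable set $I$ of $H$ with $a(I)=y^X$.*

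**Proof.** Part (i) follows by applying (1) to unit vectors. For (ii), let $I$ be optimal for $w=y^X$. By exactness and (i), $a(I)_S=1$ for every $S$ meeting $X$. Now let $S$ be disjoint from $X$, and let $w'$ give weight one to $S$ and to the singletons of $X$, and zero to all other structures. Since $X$ is maximal, $\operatorname{opt}(w')=|X|$. As $w'\cdot a(I)=|X|+a(I)_S$, we get $a(I)_S=0$. □

## 3. A sharp bound for exact reductions

In this section we show that Proposition 1 is asymptotically tight. Let $B$ be a set of $b$ *points*, and let $\mathcal L$ be a family of $d$-subsets of $B$, called *lines*, where $d\ge2$. Suppose that every point lies in exactly $r$ lines and that two lines share at most one point. Then $r\le b-1$, and the number of lines is $\ell=br/d$. Put
$$\lambda=\lceil\ln b\rceil,\qquad s=\lceil r/(d\lambda)\rceil .$$

**Definition 2.** The graph $G_{\mathcal L}$ is the disjoint union of $b$ cliques, one for each $v\in B$, consisting of $v$ and $s$ new *auxiliary* vertices. The family $\mathcal S_{\mathcal L}$ consists of the lines and of all singletons.

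We need a standard form of the graph container lemma, a method due to Kleitman and Winston [10] and Sapozhenko [15].

**Lemma 2.** *Let $\Gamma$ be a graph with at most $M$ vertices, and let $t$ be a positive integer. There is a family of at most $(M+1)^t$ vertex sets, each inducing at most $M^2/t$ edges, such that every stable set of $\Gamma$ lies in one of them.*

**Proof.** For a vertex set $F$, let $A(F)$ be the set of vertices with no neighbor in $F$. Let $C(F)$ consist of the vertices of $A(F)$ with at most $M/t$ neighbors in $A(F)$. Each $C(F)$ induces at most $M^2/t$ edges.

Given a stable set $J$, start with $F=\emptyset$. While some vertex of $J$ has more than $M/t$ neighbors in $A(F)$, add it to $F$. Each step removes more than $M/t$ vertices from $A(F)$, so the process ends with $|F|\le t$ and $J\subseteq C(F)$. □

We use this lemma to fix a small part of the solution, after which the remaining parts hardly interact in $H$. This step is close in spirit to correlation rounding [14]. A dimension count then finishes the proof.

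**Theorem 1.** *If $r\ge(d\lambda)^6$, then $G_{\mathcal L}$ has at most $2\ell/\lambda$ vertices and*
$$\Big(1-\frac7\lambda\Big)(d-1)\ell\;\le\;\tau_1(G_{\mathcal L},\mathcal S_{\mathcal L})\;\le\;\Big(1+\frac2\lambda\Big)(d-1)\ell .$$

**Proof.** The number of vertices is $b(s+1)\le 2br/(d\lambda)=2\ell/\lambda$, so Proposition 1 gives the upper bound. For the lower bound, consider an exact linear reduction whose graph $H$ has $N$ vertices. We may assume $N\le d\ell=br$. Put $M=bd\lambda$, and note that $N/s\le M$ and $M+1\le b^2$.

Select one auxiliary vertex $z_v$ in the clique of each point $v$. Call a vertex of $H$ *admissible* if it does not carry the singleton of any unselected auxiliary vertex. Let $W$ be the set of pairs $(h,v)$ such that $h$ is admissible and carries $\{z_v\}$.

**Claim 1:** *The selection can be made so that $|W|\le M$.* Select the vertices $z_v$ uniformly and independently. A vertex carrying exactly $j\ge1$ auxiliary singletons is admissible with probability at most $s^{-j}$, and in that case it contributes $j$ pairs. Since $s\ge2$, we have $js^{-j}\le1/s$. The expected size of $W$ is thus at most $N/s\le M$, and the claim follows.

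Fix such a selection. Let $\Gamma$ be the graph on $W$ in which $(g,u)$ and $(h,v)$ are adjacent when $g$ and $h$ are adjacent in $H$. For $T\subseteq B$, the set $X_T=T\cup\{z_v:v\notin T\}$ is a maximal stable set of $G_{\mathcal L}$. By Lemma 1, we can fix a stable set $I_T$ of $H$ with $a(I_T)=y^{X_T}$. All vertices of $I_T$ are admissible, and $J_T=\{(h,v)\in W:h\in I_T\}$ is stable in $\Gamma$.

Let $\Omega$ be the set of 2-subsets of lines, so that $|\Omega|\le\ell d^2/2$.

**Claim 2:** *There are sets $C\subseteq W$, $Y\subseteq B$ and $\Omega'\subseteq\Omega$ such that*

- *$C$ induces at most $\ell/\lambda$ edges of $\Gamma$,*
- *at most $4\ell/\lambda$ lines meet $Y$,*
- *$|\Omega\setminus\Omega'|\le\ell/\lambda$, and*
- *$J_{Y\cup e}\subseteq C$ for every $e\in\Omega'$.*

Let $t=\lceil\lambda M^2/\ell\rceil\le2d^3\lambda^3b/r$ and $k=d^2\lambda^2t$. By Lemma 2, there is a set $C$ inducing at most $\ell/\lambda$ edges for which
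$$Z=\{(e_1,\dots,e_k)\in\Omega^k: J_{e_1\cup\dots\cup e_k}\subseteq C\}$$
has at least $|\Omega|^k(M+1)^{-t}$ elements.

The Loomis–Whitney inequality [11] states that $|Z|^{k-1}\le\prod_{i=1}^k|Z_i|$, where $Z_i$ is the projection of $Z$ omitting coordinate $i$. Hence $|Z|/|Z_i|\ge|Z|^{1/k}$ for some $i$. We can therefore fix all coordinates except the $i$th so that the set $\Omega'$ of completions to an element of $Z$ satisfies
$$|\Omega'|\ge|\Omega|(M+1)^{-t/k}\ge|\Omega|\Big(1-\frac{2}{d^2\lambda}\Big)\ge|\Omega|-\frac{\ell}{\lambda}.$$
Let $Y$ be the union of the $k-1$ fixed pairs. The number of lines meeting $Y$ is at most $2kr\le4d^5\lambda^5b=4d^6\lambda^5\ell/r\le4\ell/\lambda$. This proves the claim.

Call a line $S$ *good* if it is disjoint from $Y$, all its 2-subsets belong to $\Omega'$, and $C$ contains no adjacent elements $(g,u),(h,v)$ with $u,v$ distinct points of $S$. Two distinct points lie in at most one line, so at least $(1-6/\lambda)\ell$ lines are good.

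A *good pair* is a 2-subset of a good line. For each vertex $h$ that belongs to $I_{Y\cup e}$ for some good pair $e$, define its *core* by
$$\operatorname{core}(h)=\bigcap\{e: e\text{ is a good pair and }h\in I_{Y\cup e}\}.$$
A core has at most two points.

**Claim 3:** *If $h$ has a core and carries a good line $S$, then $\operatorname{core}(h)$ meets $S$.* Suppose otherwise. For every $v\in S$ there is then a good pair $e_v$ with $v\notin e_v$ and $h\in I_{Y\cup e_v}$. Let $K_v$ be the set of vertices of $I_{Y\cup e_v}$ carrying $\{z_v\}$. Since $v\notin Y\cup e_v$, we have $a(K_v)_{\{z_v\}}=1$.

Each set $K_v\cup\{h\}$ is stable. Also $K_v\times\{v\}\subseteq C$, so the goodness of $S$ excludes edges between $K_u$ and $K_v$ for $u\ne v$. Hence $I=\{h\}\cup\bigcup_{v\in S}K_v$ is stable.

Give weight one to $S$ and to the singletons $\{z_v\}$, $v\in S$, and zero to all other structures. Then $I$ has weight at least $d+a^h_S>d$. But a stable set of $G_{\mathcal L}$ that meets $S$ misses some $z_v$ with $v\in S$, so the optimal value is $d$. This contradicts (1) and proves the claim.

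For a point $v$, let $\mathcal L_v$ be the set of good lines through $v$, and let $N_v$ be the number of vertices with core $\{v\}$. Let $F_v\subseteq\mathbb R^{\mathcal L_v}$ be the space spanned by $\mathbf 1$ and by the restrictions to $\mathcal L_v$ of the vectors $a^h$ of these $N_v$ vertices. Call $v$ *flexible* in $S\in\mathcal L_v$ if the unit vector of $S$ lies in $F_v$. A point $v$ is flexible in at most $\dim F_v\le N_v+1$ lines.

**Claim 4:** *Let $e=\{u,v\}$ be a 2-subset of a good line $S$. If no vertex has core $e$, then $u$ or $v$ is flexible in $S$.* Every vertex of $I_{Y\cup e}$ has core $\emptyset$, $\{u\}$ or $\{v\}$. Let $f^u$ and $f^v$ be the sums of $a^h$ over those with core $\{u\}$ and $\{v\}$, respectively. Claim 3 gives $f^u_S+f^v_S=1$, so we may assume $f^v_S<1$.

A line $S'\in\mathcal L_v\setminus\{S\}$ meets $X_{Y\cup e}$ and does not contain $u$, so Claim 3 gives $f^v_{S'}=1$. Thus the restriction of $\mathbf 1-f^v$ to $\mathcal L_v$, which lies in $F_v$, is a nonzero multiple of the unit vector of $S$. This proves the claim.

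We can now count. For a good line $S$, let $\varphi_S$ be the number of points flexible in $S$, and let $N_S$ be the number of vertices whose core is a 2-subset of $S$. By Claim 4,
$$N_S\ge\binom{d-\varphi_S}{2}\ge d-\varphi_S-1 .$$
No vertex is counted in two of the numbers $N_S$, $N_v$. Therefore
$$\Big(1-\frac6\lambda\Big)(d-1)\ell\le\sum_{S\text{ good}}(N_S+\varphi_S)\le\sum_{S\text{ good}}N_S+\sum_{v\in B}(N_v+1)\le N+b .$$
Since $b=d\ell/r\le\ell/\lambda$, the lower bound follows. □

Suitable families are easy to write down. Let $q$ be a prime and $2\le d\le q^{1/7}$. Take $B=\{1,\dots,d\}\times\mathbb Z_q$, with one line $\{(i,\mu+\nu i):1\le i\le d\}$ for each $(\mu,\nu)\in\mathbb Z_q^2$. Here $r=q$ and $\ell=q^2$, and the hypothesis of Theorem 1 holds for large $q$.

**Corollary 1.** *For these instances, $\tau_1=(1+o(1))\sum_{S\in\mathcal S}(|S|-1)$ as $q\to\infty$. If also $d\to\infty$, then $\tau_1=(1-o(1))\sum_{S\in\mathcal S}|S|$, so the graph constructed in [2] has asymptotically minimum size among exact linear reductions.*

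In these examples $|V|+|\mathcal S|=(1+o(1))q^2$. The smallest exact linear reduction is thus about $d-1$ times larger than the number of variables in the integer program of [2].

## 4. A nearly quadratic bound for approximate reductions

A linear reduction with ratio $\alpha(G)$, the stability number of $G$, needs no additional vertices. It suffices to take $H=G$ and set $a^v_S=1/\alpha(G)$ for $v\in S$ and $a^v_S=0$ otherwise. We now show that improving this ratio by a factor of 18 can be almost as expensive as splitting.

**Theorem 2.** *For every $\rho\ge1$ there is $c_\rho>0$ with the following property. For all sufficiently large $n$ and all $m$ with $\ln^2n\le m\le n$, there is an instance with at most $n$ vertices, at most $m$ structures and $\alpha(G)=\lceil18\rho\rceil$ such that*
$$\tau_\rho(G,\mathcal S)\ge c_\rho\,\frac{nm}{\ln^2n}.$$

The proof follows Nechiporuk's idea [13] of counting separately within small blocks of inputs, which for us are blocks of structures. The main difficulty is that a vertex of $H$ may carry structures from all blocks. We will show that most of the weight comes from a few coordinates of each vector $a^h$.

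### 4.1. The instances

Fix the constants
$$k=\lceil18\rho\rceil,\quad\theta=\frac1{4k^2},\quad p=6^{-1/\theta},\quad\eta=\frac14\,2^{-\binom k2},\quad\gamma=\frac{\eta}{4k},\quad\beta=\frac{\sqrt{\eta\gamma}}{k^2},$$
and put $L=\lceil8(k+2)p^{-k}\ln n\rceil$. After decreasing $n$ and $m$ by at most a constant factor, we may assume that $n=kq$ for an integer $q$, and that $m\le n$ is a positive multiple of $L$. Throughout, $n$ is sufficiently large in terms of $\rho$.

Partition $V$ into sets $V_1,\dots,V_k$ of size $q$, and partition $\{1,\dots,m\}$ into *blocks* of size $L$. For structures $S_1,\dots,S_m$ and $T\subseteq V$, let $R_T=\{i:T\subseteq S_i\}$, and write $R_v$ for $R_{\{v\}}$. For $f\in\mathbb R^m$, we write $f(R)=\sum_{i\in R}f_i$.

**Lemma 3.** *There are distinct nonempty structures $S_1,\dots,S_m$ such that*

(a) *$\frac12p^{|T|}L\le|R_T\cap D|\le2p^{|T|}L$ for every block $D$ and every $T\subseteq V$ with $1\le|T|\le k$,*

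(b) *for every set $T$ of $L$ vertices, fewer than $L$ indices $i$ satisfy $|S_i\cap T|\ge\theta L$, and*

(c) *the $m\times n$ matrix $A$ with columns $A_v=\mathbf 1_{R_v}-p\mathbf 1$ has spectral norm at most $C_0\sqrt n$, where $C_0$ is an absolute constant.*

**Proof.** Put each vertex in each structure independently with probability $p$. The structures are distinct and nonempty with probability $1-o(1)$. By Chernoff's bound, (a) fails with probability at most $2n^{k+1}e^{-p^kL/8}\le2/n$.

For given $T$ and $i$, the event in (b) has probability at most $2^Lp^{\theta L}=3^{-L}$. Hence (b) fails with probability at most $(n^23^{-L})^L=o(1)$.

Finally, an $m\times n$ matrix with $m\le n$ and independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt n$ with probability at least $1-2e^{-n}$ [16, Theorem 4.4.5]. □

Fix these structures. A *transversal* is a set containing exactly one vertex of each $V_i$. The *density* of a family of transversals is its size divided by $q^k$. For a transversal $X$ and a block $D$, define the weight vectors
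$$w^X=\sum_{v\in X}\mathbf 1_{R_v},\qquad w^{X,D}=\sum_{v\in X}\mathbf 1_{R_v\cap D}.$$
By (a), $\|w^{X,D}\|_1\le2kpL$.

**Definition 3.** A *test* consists of a block $D$, a graph on $\{1,\dots,\lfloor\beta n\rfloor\}$, and a vector for each vertex of this graph, supported on $D$ and with entries in $\{0,1/n^2,2/n^2,\dots,1\}$. The test *accepts* a transversal $X$ if the vectors of some stable set have a sum $f$ with $w^{X,D}\cdot f>3pL$.

This definition does not involve the edges of $G$, which we choose next.

**Lemma 4.** *There is a graph $G$ on $V$ in which $V_1,\dots,V_k$ are cliques and*

(d) *the stable transversals have density at least $2\eta$, and*

(e) *every test that accepts a family of density at least $\gamma$ accepts a transversal that is a clique of $G$.*

**Proof.** Include each edge between different parts independently with probability $1/2$. A transversal is stable with probability $4\eta$, so (d) holds with probability at least $2\eta$.

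A transversal shares two or more vertices with at most $k^2q^{k-2}$ transversals. From a family of density at least $\gamma$ we can thus greedily choose at least $\gamma q^2/k^2$ members that pairwise share at most one vertex. These are cliques independently, each with probability $4\eta$. The probability that the family contains no clique is therefore at most $\exp(-4\eta\gamma q^2/k^2)=\exp(-4\beta^2n^2)$.

The number of tests is at most $m\,2^{\beta^2n^2/2}(n^2+1)^{\beta nL}\le\exp(\beta^2n^2)$. Hence (e) fails with probability $o(1)$. □

Fix this graph. It has $\alpha(G)=k$, and (a) gives
$$\operatorname{opt}(\mathbf 1)\le2kpm,\qquad\operatorname{opt}(w^X)\ge kpm/2\quad\text{for every stable transversal }X.\tag{2}$$

If the transversal $X$ is a clique, then a stable set $X'$ shares at most one vertex with it. The value of $X'$ under $w^{X,D}$ is at most $\sum_{v\in X}\sum_{u\in X'}|R_{\{u,v\}}\cap D|\le2pL+2k^2p^2L$. Since $2k^2p\le1$, we obtain
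$$\operatorname{opt}(w^{X,D})\le3pL\quad\text{for every block $D$ and every transversal $X$ that is a clique}.\tag{3}$$

### 4.2. The lower bound

**Proof of Theorem 2.** Let $\varepsilon=\beta\gamma/(4k^2)$. Suppose that the instance above has a linear reduction with ratio $\rho$ whose graph $H$ has $N\le\varepsilon nm/L^2$ vertices. We will construct a test that contradicts (e). As $L=O(\ln n)$, this proves the theorem.

Write $a^h=\hat a^h+\tilde a^h$, where $\hat a^h$ keeps the $L/\theta=4k^2L$ largest coordinates of $a^h$ (all of them, if there are fewer) and $\tilde a^h$ keeps the others. Then $\|\tilde a^h\|_\infty\le\theta\|a^h\|_1/L$. We define $\hat a(I)$ and $\tilde a(I)$ as we did $a(I)$. We say that $h$ *points to* $v\in V$ if $\tilde a^h(R_v)>2\theta\|a^h\|_1$.

**Claim 1:** *Every vertex of $H$ points to fewer than $L$ vertices.* If $h$ pointed to all vertices of an $L$-set $T$, then (b) would give
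$$2\theta L\|a^h\|_1<\sum_{i=1}^m\tilde a^h_i\,|S_i\cap T|\le\theta L\|a^h\|_1+L^2\|\tilde a^h\|_\infty\le2\theta L\|a^h\|_1,$$
which is impossible.

Let $F_v\subseteq\mathbb R^m$ be the span of the vectors $\tilde a^h$ such that $h$ points to $v$. By Claim 1,
$$\sum_{v\in V}\dim F_v\le LN\le\varepsilon nm/L.\tag{4}$$
Call a transversal $X$ *typical* if no vertex of $H$ points to two vertices of $X$, and
$$f(R_v)\le p^{1-k}f(R_X)+pm/k\qquad\forall\,v\in X,\ f\in F_v\cap[0,1]^m.\tag{5}$$

**Claim 2:** *The typical transversals have density at least $1-\eta$.* By Claim 1, at most $NL^2\le\varepsilon n^2$ pairs of vertices are pointed to by a common vertex of $H$. The transversals containing such a pair have density at most $\varepsilon k^2\le\eta/2$.

It remains to show that (5) holds with probability $1-o(1)$ for a uniformly random transversal $X=\{v_1,\dots,v_k\}$, where $v_i\in V_i$. Fix $i\ne j$, and let $T=\{v_i\}\cup\{v_{j'}:j'<j\}$. Set to zero the coordinates outside $R_T$ in all vectors of $F_{v_i}$, and let $\Pi$ be the orthogonal projection onto the resulting space. Put $\delta_{ij}=\|\Pi A_{v_j}\|_2$. For every $f\in F_{v_i}\cap[0,1]^m$, the Cauchy–Schwarz inequality gives
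$$|f(R_{T\cup\{v_j\}})-p\,f(R_T)|\le\sqrt m\,\delta_{ij}.\tag{6}$$

The projection $\Pi$ does not depend on $v_j$, and its rank is at most $\dim F_{v_i}$. By (c), we have $\sum_{u\in V}\|\Pi A_u\|_2^2\le C_0^2\,n\dim F_{v_i}$. Averaging first over $v_j$ and then over the other vertices, and using (4), we get
$$\mathbb E\,\delta_{ij}^2\le C_0^2k\;\mathbb E\dim F_{v_i}\le C_0^2k^2\varepsilon m/L .$$
Since $L\to\infty$, Markov's inequality shows that, with probability $1-o(1)$, we have $\delta_{ij}\le p^k\sqrt m/k^2$ for all $i\neq j$. In that case (6) yields
$$f(R_T)\le p^{-1}\big(f(R_{T\cup\{v_j\}})+p^km/k^2\big).$$
Applying this for the $k-1$ indices $j\ne i$ in increasing order leads from $\{v_i\}$ to $X$ and gives (5). This proves the claim.

**Claim 3:** *For every stable typical transversal $X$, some stable set $I$ of $H$ has $w^X\cdot\hat a(I)\ge5pm$.* By (1) and (2), there is a stable set $I$ with $w^X\cdot a(I)\ge kpm/(2\rho)\ge9pm$, and it satisfies $\|a(I)\|_1\le2kpm$. Consider the sum
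$$w^X\cdot\tilde a(I)=\sum_{v\in X}\sum_{h\in I}\tilde a^h(R_v).$$
The terms in which $h$ does not point to $v$ add up to at most $2k\theta\|a(I)\|_1\le pm$.

For the other terms, let $f^v\in F_v$ be the sum of $\tilde a^h$ over the vertices $h\in I$ pointing to $v$. No vertex points to two members of $X$, so $\sum_{v\in X}f^v\le a(I)\le\mathbf 1$. By (5) and (a),
$$\sum_{v\in X}f^v(R_v)\le p^{1-k}|R_X|+pm\le3pm .$$
Thus $w^X\cdot\tilde a(I)\le4pm$, and the claim follows.

Say that a block $D$ *serves* $X$ if $w^{X,D}\cdot\hat a(I)\ge4pL$ for some stable set $I$ of $H$. Let $U_D$ be the set of vertices $h$ for which $\hat a^h$ has a nonzero coordinate in $D$.

**Claim 4:** *Some block $D$ with $|U_D|\le\beta n$ serves a family of density at least $\gamma$.* For $X$ and $I$ as in Claim 3, the $m/L$ numbers $w^{X,D}\cdot\hat a(I)$ have mean at least $5pL$, and none exceeds $2kpL$. Hence at least a fraction $1/(2k)$ of the blocks serve $X$.

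By (d) and Claim 2, the stable typical transversals have density at least $\eta$. The mean density served by a block is therefore at least $\eta/(2k)=2\gamma$. It follows that at least a fraction $\gamma$ of the blocks serve a family of density at least $\gamma$.

Each vertex of $H$ lies in at most $4k^2L$ of the sets $U_D$, so the mean of $|U_D|$ over all blocks is at most $4k^2L^2N/m\le\beta\gamma n$. One of the blocks just found must then have $|U_D|\le\beta n$, which proves the claim.

To finish, form a test from this block $D$ and the graph $H[U_D]$. Give each $h\in U_D$ the part of $\hat a^h$ supported on $D$, rounded down to multiples of $1/n^2$. These entries are at most one by Lemma 1. Add isolated vertices with zero vectors to reach $\lfloor\beta n\rfloor$ vertices.

Rounding lowers the weight of a stable set under $w^{X,D}$ by at most $2kpL/n<pL$, so the test accepts every transversal served by $D$. By (e), it accepts a clique $X$. Some stable set $I$ of $H$ then has $w^{X,D}\cdot a(I)>3pL$, which contradicts (1) and (3). □

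Adding structures cannot decrease $\tau_\rho$, since their weights may be set to zero. The bound therefore remains valid when all singletons are added, as they are in the pricing problem.

## 5. Smaller graphs with a shifted optimal value

We now show that a face of a stable set polytope can represent $P(G,\mathcal S)$ more economically than the whole polytope can. The construction uses two known devices. One is to arrange a set in a square grid, as in Chen's product encoding [3]. The other is to verify many memory accesses at once by sorting, as in [6].

**Theorem 3.** *Given an instance with $n\ge2$ vertices and $m$ structures, one can construct in polynomial time a graph $H$ with*
$$O\Big((n+m)\log^3(n+m)+\log n\sum_{S\in\mathcal S}\sqrt{|S|}\Big)$$
*vertices, partitioned into cliques, such that $P(G,\mathcal S)$ is a coordinate projection of the face of $STAB(H)$ on which the inequalities of these cliques are tight.*

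**Proof.** Identify $V$ with $\{0,\dots,n-1\}$. Consider a Boolean circuit whose inputs are a bit $x_v$ for each $v\in V$ and, for each $S\in\mathcal S$, a bit $\xi_S$ and an index $\nu_S$ of $\lceil\log_2n\rceil$ bits. The circuit accepts if, among the $n+m$ records $(v,x_v)$ and $(\nu_S,\xi_S)$, those with equal first entries have equal second entries. It checks this by sorting the records and comparing consecutive ones. Batcher's network [1] sorts with $O((n+m)\log^2(n+m))$ comparators, so $O((n+m)\log^3(n+m))$ binary gates suffice.

We build $H$ as follows.

1. For each wire of the circuit and each variable $y_S$, create a clique of two vertices, representing the values $0$ and $1$. Delete the vertex representing the value $0$ of the output wire.
2. For each gate, create a clique of four vertices, one for each row of its truth table. Join each of them to the wire values that it contradicts.
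3. Join "$x_u=1$" to "$x_v=1$" for each $uv\in E$, and join "$y_S=1$" to "$\xi_S=0$" for each $S\in\mathcal S$.
4. For each $S$, let $\sigma=\lceil\sqrt{|S|}\rceil$ and fix a surjection $\phi_S:\{1,\dots,\sigma\}^2\to S$. Create a clique of $\sigma$ *rows* and a clique of $\sigma$ *columns*. For each bit position $t$, create a clique of vertices $(t,i,c)$ with $1\le i\le\sigma$ and $c\in\{0,1\}$. Join $(t,i,c)$ to every row other than $i$, to every column $j$ such that bit $t$ of $\phi_S(i,j)$ differs from $c$, and to the value $1-c$ of bit $t$ of $\nu_S$.

The number of vertices is as stated. The extreme points of the face are the stable sets meeting every created clique. If such a set contains row $i$ and column $j$ of $S$, then Step 4 forces $\nu_S=\phi_S(i,j)\in S$. Steps 1 and 2 force $\xi_S=x_{\nu_S}$. By Step 3, $x$ describes a stable set of $G$ and $y_S\le x_{\nu_S}$, so $(x,y)\in P(G,\mathcal S)$.

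Conversely, let $(x,y)$ be a binary point of $P(G,\mathcal S)$. For each $S$, choose $\nu_S\in S$ with $y_S\le x_{\nu_S}$, choose a preimage $(i,j)$ of $\nu_S$ under $\phi_S$, and set $\xi_S=x_{\nu_S}$. These choices extend to a stable set meeting every created clique. □

To solve STABws with this graph, give every vertex the weight $\|w\|_1$, and add $w_S$ to the vertex "$y_S=1$". If there are $\kappa$ cliques, a stable set missing one of them has weight at most $\kappa\|w\|_1$. The maximum weight is therefore $\kappa\|w\|_1+\operatorname{opt}(w)$.

These weights are still nonnegative linear functions of $w$, and for $m\le n$ the graph has $O(n^{3/2}\log n)$ vertices. Hence Theorem 2 would be false for $m=n$ if Definition 1 allowed an additive shift.

## 6. Concluding remarks

We have shown that the growth caused by splitting is unavoidable in the worst case for exact linear reductions. For any constant ratio it is unavoidable up to a factor $O(\log^2n)$. Some restriction on how a reduction depends on $w$ is necessary for unconditional results of this kind, since a single vertex of weight $\operatorname{opt}(w)$ preserves the optimal value. Our bounds are asymptotic, and we have not tried to optimize the constants.

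Several questions remain. We do not know whether the logarithmic factors in Theorem 2 can be removed, or whether a nearly quadratic bound holds for explicit instances such as disjoint unions of cliques. We also know no superlinear lower bound for reductions with an additive shift, and it would be interesting to decide whether the exponent $3/2$ obtained in Section 5 can be lowered.
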